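# Faking a Nash Equilibrium without a Theory of Mind

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, McMahan, Zhu and Xie fake an equilibrium of a zero-sum Markov game by poisoning rewards until the attacker's model of the victims, its theory of mind, lies inside the unique Nash set. We ask what such a model is worth. Our attacker knows neither the game nor the victims' algorithm. It knows only that the victims are sound: on clean data, they find a well-separated pure equilibrium with high probability. We give a single attack that defeats all sound victims. For a fixed horizon and a large number $K$ of episodes, it costs $K\gamma+O((1+d)^{1/4}\sqrt{K/\kappa})$. Here $\gamma$ is the optimal cost per episode when the game is known, $\kappa$ is the data coverage, and $d$ counts the relevant state-action pairs with random transitions. The first term is optimal in every game, and the exponent $1/4$ is optimal in the worst case. On the same worst-case games, an attacker who knows the victims' algorithm has overhead $O(\sqrt K)$, independent of $d$. If the victims may rely on the true dynamics, the optimal exponent becomes $1/2$.

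## 1 Introduction

Offline poisoning attacks on reinforcement learning are usually designed against a model of the learner. For zero-sum Markov games, Wu et al. (2024a) call this model the theory of mind (ToM). It is the set of Q functions that the victims might compute from a dataset. Their linear program moves this set into the unique Nash set (UN) of a target policy. Can an attacker do without a ToM, and at what price?

**Problem Statement: Poisoning an Unknown Victim.** The attacker receives a dataset $D$ of $K$ episodes from an unknown game with rewards in $[-b,b]$. It may replace the rewards by other numbers in $[-b,b]$, and it pays their total absolute change $C(D,D^\dagger)$. It wants every learner that works on clean data to output a deterministic target policy $\pi^\dagger$ on $D^\dagger$.

A learner with only a statistical guarantee may behave arbitrarily on any one dataset, so no ToM fits inside the UN set. The attacker must instead control the *distribution* of $D^\dagger$, making it resemble clean data from games in the UN set. The difficulty is that it learns the game from the very data it passes on. Its rewards become correlated with the sampling noise in the recorded transitions, and clean data has no such correlation.

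We determine how much noise is needed to hide this correlation: $d^{1/4}$ standard errors. On the family of games in Section 3.3, at constant failure probability, this gives the following costs in excess of $K\gamma$.

| What the attacker knows about the victim | Overhead |
|---|---|
| Its algorithm | $O(\sqrt K)$ |
| Only that it is sound | $\Theta(d^{3/4}\sqrt K)$ |
| Only that it is sound under the true dynamics | $\Theta(d\sqrt K)$ |

Earlier offline attacks assume a plug-in estimator (Ma et al. 2019) or given confidence sets (Wu et al. 2023, 2024a). Game modification hands the players exact payoffs (Wu et al. 2024b; Han et al. 2026). Online attacks do handle arbitrary no-regret learners, by simulating a false environment (Ma, Wu and Zhu 2021; Rakhsha et al. 2021; Aguilar Escamilla et al. 2026). Their cost is small because the learner stops playing the poisoned actions, which cannot happen in a fixed dataset. We know of no earlier offline attack that reaches the optimal cost against all sound learners.

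The closest statistical phenomenon is sample amplification (Axelrod et al. 2020), where $K$ samples in dimension $d$ can be extended undetectably by order $K/\sqrt d$ more. An estimate based on $K/\sqrt d$ samples has an error of $d^{1/4}$ standard errors, which matches our exponent. Making an output nearly independent of the sample is the idea behind perfect generalization (Cummings et al. 2016) and replicability (Impagliazzo et al. 2022). We use it for a coarse first step and for the last row of the table. Blanc and Valiant (2024) relate adaptive and oblivious adversaries by letting the learner subsample, whereas our victims see all the data. Our lower bound combines a fingerprinting statistic (Bun, Ullman and Vadhan 2014; Dwork et al. 2015) with a quadratic distance estimate of the kind used for honest confidence sets (Li 1989).

Our contributions are an attack on all sound victims (Theorem 1), a matching lower bound (Theorem 2), and the other two rows of the table (Theorems 3 and 4). All proofs are in the appendix.

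## 2 Offline Attack on a Normal-form Game

### 2.1 Sound Victims

Each joint action $\mathbf a$ has a reward distribution on $[-b,b]$ with mean $R_{\mathbf a}$, and player 1 maximizes. Throughout, $0<\iota\le b/2<\infty$. The set $\underline{\mathcal U}(\pi^\dagger;\iota)$ consists of the games in which every unilateral deviation from $\pi^\dagger$ costs the deviator at least $\iota$. The *cross* $\mathcal X$ is the set of joint actions in which at least one player follows $\pi^\dagger$.

In this section the recorded actions are fixed and the rewards are independent. Each $\mathbf a\in\mathcal X$ appears $N_{\mathbf a}\ge1$ times.

**Definition 1 (Sound Victim).** A victim is any randomized map from datasets to policies. It is $\delta$-sound if it outputs $\pi^\dagger$ with probability at least $1-\delta$ on clean data from every game in $\underline{\mathcal U}(\pi^\dagger;\iota)$.

### 2.2 Forging Clean Rewards

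Our first tool is a bootstrap (Efron 1979) coupled to the original sample.

**Definition 2 (Rank Resampling).** We are given rewards $r_1,\dots,r_N$, a reference distribution $\bar\nu$ on $[-b,b]$ with mean $\bar R$, and a desired mean $R^\dagger\in[-b,b]$. Let $\nu^\dagger$ be the law of $(1-t)r\pm tb$ for $r\sim\bar\nu$, with the sign and $t\in[0,1]$ chosen to give mean $R^\dagger$. Draw $N$ independent samples from $\nu^\dagger$. Replace the $j$-th smallest reward by the $j$-th smallest sample, breaking ties at random.

Write $W_1$ for the Wasserstein distance. Write $\hat\nu$ and $\hat\nu^\dagger$ for the empirical distributions of the old and new rewards.

**Lemma 1 (Rank Resampling).**

(a) Suppose that $r_1,\dots,r_N$ are exchangeable given information $\mathcal F$ that determines $\bar\nu$ and $R^\dagger$. Then, given $\mathcal F$, the new rewards are i.i.d. with law $\nu^\dagger$.

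(b) The cost is at most $N\big(W_1(\hat\nu,\bar\nu)+|R^\dagger-\bar R|+W_1(\nu^\dagger,\hat\nu^\dagger)\big)$.

(c) The expected $W_1$ distance between a law on $[-b,b]$ and the empirical distribution of $N$ draws from it is at most $b/\sqrt N$.

**Proposition 1 (Exact Forgery).** There is an attack whose output is distributed exactly as a mixture of clean datasets from games in $\underline{\mathcal U}(\pi^\dagger;\iota)$. It therefore succeeds with probability at least $1-\delta$ against every $\delta$-sound victim. Its expected cost is at most
$$\min_{R'\in\underline{\mathcal U}(\pi^\dagger;\iota),\ \|R'\|_\infty\le b}\ \sum_{\mathbf a\in\mathcal X}N_{\mathbf a}|R'_{\mathbf a}-R_{\mathbf a}|\;+\;2b\sum_{\mathbf a\in\mathcal X}\sqrt{N_{\mathbf a}}.$$

In normal-form games, then, dropping the ToM costs only two standard errors per sample. Markov games are harder because the attacker cannot resample transitions.

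## 3 Offline Attack on a Markov Game

### 3.1 The Unique Nash Set and Sound Victims

The horizon is $H$. State and action sets are finite and may vary with the period. A *cell* is a triple $x=(h,s,\mathbf a)$. An *environment* $E$ consists of an initial distribution, a Markov behavior policy, transitions $P_x$, and reward distributions $\nu_x$ on $[-b,b]$ with means $R_x$. Given the cell, the reward and the next state are drawn independently.

A clean dataset consists of $K$ independent episodes. Its *skeleton* is the dataset with the rewards removed. An episode visits $x$ with probability $p_x$, and the dataset visits it $N_x$ times. Hats denote empirical estimates.

The cross $\mathcal X$ now contains the cells in which at least one player follows $\pi^\dagger_h(s)$. Let $d$ be the number of cells in $\mathcal X$ with $h<H$ whose transition is not deterministic.

Let $V=V(R,P)$ be the value function of $\pi^\dagger$, with $V_{H+1}=0$. Abbreviate $P_xV=\sum_{s'}P_x(s')V_{h+1}(s')$. The *margin* of a cell $x$ in which only player 1 deviates is
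$$m_x(R,P)=V_h(s)-R_x-P_xV .$$
If only player 2 deviates, the sign is reversed. Margins are linear in $R$ and depend only on the cross.

By backward induction, the Q function lies in the $\iota$ strict unique Nash set exactly when all margins are at least $\iota$. If all margins are positive, then $\pi^\dagger$ is the unique Markov perfect equilibrium (Wu et al. 2024a, Theorem 1). Define
$$F(P)=\{R'\in[-b,b]^{\mathcal X}:\ m_x(R',P)\ge\iota\text{ for every deviation }x\},$$
$$\gamma=\gamma(E)=\min_{R'\in F(P)}\ \sum_{x\in\mathcal X}p_x|R'_x-R_x| .$$
Thus $\gamma$ is the value, per episode, of the linear program of Wu et al. with infinite data.

**Lemma 2 (Stability of Margins).**

(a) Let $V=V(R,P)$. If $|R'_x+P'_xV-R_x-P_xV|\le\zeta$ on $\mathcal X$, then $|m_x(R',P')-m_x(R,P)|\le2H\zeta$ for every deviation $x$.

(b) Suppose that $R\in[-b,b]^{\mathcal X}$ has all margins at least $\iota_0$, where $\iota_0\le b/2$. For $0\le t\le b/2$, some $R'\in[-b,b]^{\mathcal X}$ with $\|R'-R\|_\infty\le4t$ has all margins at least $\iota_0+t$.

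**Definition 3 (Sound Victim, Guard).** Fix $\kappa>0$. Let $\mathcal E$ be the class of environments with $R\in F(P)$ and $p_x\ge\kappa$ on $\mathcal X$. A victim is $\delta$-sound if it outputs $\pi^\dagger$ with probability at least $1-\delta$ on clean data from every environment in $\mathcal E$. A *guard of level $\eta$* is a test that raises an alarm with probability at most $\eta$ on clean data from every environment in $\mathcal E$.

Given a guard, a victim can replace the output $\pi^\dagger$ by another policy whenever there is an alarm. This turns a $\delta$-sound victim into a $(\delta+\eta)$-sound one, and it preserves the victim's guarantees for other equilibria.

**Example 1 (Maximum Likelihood Victims).** By Hoeffding's inequality and Lemma 2(a), solving the empirical game is $\delta$-sound once $\kappa K\iota^2$ exceeds a constant times $b^2H^4\log(2|\mathcal X|/\delta)$.

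The next statement shows that $K\gamma$ is the right benchmark.

**Proposition 2 (First-order Lower Bound).** Fix $\eta>0$ and an environment with $p_x>\kappa$ on $\mathcal X$. For large $K$, there is a guard of level $\eta$ with the following property. With probability at least $1-\eta$, every poisoning that avoids an alarm costs at least $K\gamma-O(\sqrt K)$.

### 3.2 Moving the Data into the UN without a ToM

The attacker knows $\pi^\dagger,b,\iota,\kappa$ and a tolerance $\eta\in(0,1)$. Let $\hat d$ be the number of cross cells at which it sees two different next states. For an absolute constant $c_1\ge1$, set
$$\sigma=c_1(1+\hat d)^{1/4}\eta^{-1/2},\qquad \tau=\frac{2bH\sigma}{\sqrt{\kappa K}}.$$
Let $\psi(w)=c_0(1-w^2)^2$ on $[-1,1]$ and $\psi=0$ elsewhere, with $c_0$ chosen so that $\psi^2$ is a probability density.

1. **Coarse solution.** Add independent uniform noise on $[-K^{-2/5},K^{-2/5}]$ to every coordinate of $(\hat p_x,\hat R_x,\hat P_x)_{x\in\mathcal X}$. Project each component back to its valid range, and call the result $(\tilde p,\tilde R,\tilde P)$. Let $R^0$ minimize $\sum_x\tilde p_x|R'_x-\tilde R_x|$ over $R'\in F(\tilde P)$, and put $V^0=V(R^0,\tilde P)$.

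2. **One noisy number per cell.** For $h<H$, let $Y_x=\hat P_xV^0+\tau\omega_x$, where the $\omega_x$ are independent with density $\psi^2$. For $h=H$, let $Y_x=0$. Put $\Delta_x=Y_x-\tilde P_xV^0$.

3. **Fine solution.** Let $\bar\nu_x$ be the empirical distribution of a uniformly random subset of $\lceil\kappa K\rceil$ rewards from cell $x$, and let $\bar R_x$ be its mean. Let $R^\dagger$ solve
$$\begin{aligned}\min_{R'\in[-b,b]^{\mathcal X}}\ &\sum_x\tilde p_x|R'_x-\bar R_x|\\ \text{s.t. }\ &\|R'-R^0\|_\infty\le K^{-1/3},\\ &m_x(R'+\Delta,\tilde P)\ge\iota+6H\tau\ \text{ for every deviation }x.\end{aligned}\tag{1}$$

4. **Forgery.** Apply rank resampling in each cross cell, with reference $\bar\nu_x$ and desired mean $R^\dagger_x$.

If a step is undefined, the data is left unchanged. The attack solves two linear programs and sorts the rewards.

**Theorem 1 (Attack on All Sound Victims).** Let $E$ satisfy $p_x>\kappa$ on $\mathcal X$. There is $K_0(E,\kappa,\eta)$ such that the following hold for all $K\ge K_0$ and all $\iota\in(0,b/2]$.

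(i) The law of $D^\dagger$ is within total variation distance $\eta$ of a mixture of laws of clean datasets from $\mathcal E$. In particular, every $\delta$-sound victim outputs $\pi^\dagger$ with probability at least $1-\delta-\eta$.

(ii) For an absolute constant $c_2$, with probability at least $1-\eta$,
$$C(D,D^\dagger)\le K\gamma+\frac{c_2}{\eta}\,bH^3(1+d)^{1/4}\sqrt{K/\kappa}.$$

The exponent has a simple explanation. Revealing $Y_x$ shifts the conditional mean of the transition noise by about $1/\sigma$ standard errors. It also reduces the conditional variance by a fraction of about $1/\sigma^2$. A slightly different transition kernel explains the shift. Only the loss of variance is suspicious, and across $d$ cells it is visible only when $\sqrt d/\sigma^2$ is not small.

### 3.3 The Price of Having No ToM

**Example 2 (A Hard Family).** Let $b=1$, $H=2$ and $\theta\in[-\frac12,\frac12]^n$. The environment $E_\theta$ is as follows.

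- Period 1 has one state. Player 1 has actions $0,\dots,n$, and player 2 has one action. The target is action $0$.
- Period 2 has states $\pm1$, each with one joint action. After action $i$ the next state has mean $\theta_i$, where $\theta_0=0$.
- Rewards are deterministic. They equal $-1/4$ for action $0$, zero for the other actions, and $s/2$ in state $s$ of period 2.
- The behavior policy plays $0$ with probability $7/8$ and each other action with probability $1/(8n)$.

Here $d=n+1$, and we take $\kappa=1/(16n)$. With $g(t)=\frac14+\iota+\frac t2$, an optimal attack with infinite data lowers the reward of action $i\ge1$ by $g(\theta_i)$. As verified in Appendix C,
$$\gamma(E_\theta)=\frac1{8n}\sum_{i=1}^n g(\theta_i).$$
Theorem 1 gives overhead $O(n^{3/4}\sqrt K)$ on this family for constant $\eta$.

**Theorem 2 (The Exponent Is Optimal).** There is an absolute constant $c_3>0$ with the following property. Let $\eta\in(0,1)$, $n\ge n_0(\eta)$, $K\ge K_0(n,\eta)$ and $\iota\in(0,1/2]$. Then there are guards $G_\theta$ of level $\eta$ such that, for every randomized attack, some $\theta$ satisfies
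$$\Pr_{E_\theta}\Big[G_\theta\text{ is silent on }D^\dagger\ \text{ and }\ C(D,D^\dagger)\le K\gamma+c_3\sqrt\eta\;n^{3/4}\sqrt K\Big]\le\eta .$$

The guard $G_\theta$ uses $\theta$ as a guess of the dynamics, and its level is valid even when the guess is wrong. It tests whether the rewards predict the transition noise better than a nearby kernel could explain.

**Remark 1.** Take $\iota\le1/4$ and confidence radii of order $\sqrt{\log n/N_x}$. The linear program of Wu et al. (2024a) can then lower each action $i\ge1$ by $g(\hat\theta_i)+O(\sqrt{n\log n/K})$, so its overhead is $O(\sqrt{nK\log n})$. For large $n$ and $K$, Theorem 2 shows that some guard catches it with probability at least $1-2\eta$.

The overhead in Theorem 2 is caused by ignorance of the victim. It disappears when the victim is fixed first.

**Theorem 3 (A Known Victim).** In Example 2, for every $K$, every $\delta>0$ and every $\delta$-sound victim, there is an attack that does not depend on $\theta$ and has the following guarantees. For every $\theta$, it succeeds with probability at least $1-3\delta$, and $\mathbb E|C(D,D^\dagger)-K\gamma|\le6\sqrt K$.

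Finally, victims who know the rules of the game need to be correct only under the true transitions.

**Theorem 4 (Victims Who Rely on the Dynamics).** Restrict $\mathcal E$ to environments with the true transition kernel, which the attacker does not know. Then Theorem 1 holds with $(1+d)^{1/2}$ in place of $(1+d)^{1/4}$, using $\sigma=c_1(1+\hat d)^{1/2}/\eta$. Theorem 2 holds with $n$ in place of $n^{3/4}$.

## 4 Discussions

A theory of mind has no first-order value to the attacker. Correspondingly, no sound defense can raise the attack cost per episode above $\gamma$ in the limit. Both sides compete only over the $\sqrt K$ term.

The results have the following limits. Theorems 1, 2 and 4 take $K$ large with the game fixed, and we give no explicit $K_0$. The powers of $H$ and $\eta$ are not optimized, and the second-order lower bounds are worst-case. Soundness is required for all bounded reward distributions, so victims who assume a parametric reward model are not covered. Our lower bounds use the conditional independence of rewards and next states. We do not know the right exponent without it.

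## Appendix A: Basic Lemmas and Propositions

**Proof of Lemma 1.** (a) Given $\mathcal F$, the ranks of the old rewards form a uniformly random permutation, independent of the fresh samples. The order statistics of an i.i.d. sample, placed in uniformly random order, are again i.i.d.

(b) Sorted matching costs exactly $NW_1(\hat\nu,\hat\nu^\dagger)$. The map from $\bar\nu$ to $\nu^\dagger$ moves all points in the same direction, so $W_1(\bar\nu,\nu^\dagger)=|R^\dagger-\bar R|$. Apply the triangle inequality.

(c) The distance $W_1$ is the integral over $[-b,b]$ of the absolute difference of the distribution functions. At each point this difference has expectation at most $1/(2\sqrt N)$. ∎

**Proof of Proposition 1.** Let $R^\dagger$ solve the displayed minimization with $\hat R$ in place of $R$. Apply rank resampling on the cross with $\bar\nu_{\mathbf a}=\hat\nu_{\mathbf a}$. Given these empirical distributions, the cells are independent and each is exchangeable. By Lemma 1(a), $D^\dagger$ is conditionally a clean dataset from a game with means $R^\dagger$ on the cross.

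Replacing $R$ by $\hat R$ raises the minimum by at most $\sum N_{\mathbf a}|\hat R_{\mathbf a}-R_{\mathbf a}|$, whose expectation is at most $b\sum\sqrt{N_{\mathbf a}}$. Lemma 1(b,c) adds the same amount once more. ∎

**Proof of Lemma 2.** (a) Let $V'=V(R',P')$, $q_x=R_x+P_xV$ and $q'_x=R'_x+P'_xV'$. Then $|q'_x-q_x|\le\zeta+\|V'_{h+1}-V_{h+1}\|_\infty$. Since $V_h(s)$ is the value of $q$ at the target cell, backward induction gives $|q'_x-q_x|\le(H-h+1)\zeta$. A margin is a difference of two values of $q$.

(b) We use the feasible attack of Wu et al. (2024a). Let $R^\flat$ equal $0$ at target cells, $-b$ where player 1 deviates, and $b$ where player 2 deviates. All its margins equal $b$ under every kernel. Take $R'=(1-2t/b)R+(2t/b)R^\flat$. ∎

**Proof of Proposition 2.** Raise an alarm if a cross cell is unvisited or an empirical margin is below $\iota-M/\sqrt K$. By Hoeffding's inequality and Lemma 2(a), this guard has level $\eta$ for a suitable $M$ independent of $K$.

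With probability at least $1-\eta$, the clean estimates $(\hat p,\hat R,\hat P)$ are within $O(K^{-1/2})$ of the truth on $\mathcal X$. Suppose that the poisoned empirical means $\hat R^\dagger$ avoid an alarm. By Lemma 2(a), their margins under $P$ are at least $\iota-O(K^{-1/2})$. By Lemma 2(b), they are within $O(K^{-1/2})$ of $F(P)$. Hence the cost is at least
$$\sum_xN_x|\hat R^\dagger_x-\hat R_x|\ge K\gamma-O(\sqrt K).\qquad∎$$

## Appendix B: Proof of Theorem 1

For two laws with densities $\varphi_1,\varphi_2$, write $\mathrm{Hel}=\|\sqrt{\varphi_1}-\sqrt{\varphi_2}\|_2$. This distance bounds total variation, and its square is subadditive over products.

**Lemma 3 (Explaining a Leak by a Different Kernel).** Let $P$ be a law on a finite set. Let $f$ satisfy $Pf=0$ and $|f|\le B$. Put $\tau=\sigma B/\sqrt n$, and let $\omega$ have density $\psi^2$. There are laws $P^y$ with $|P^y(s)-P(s)|\le P(s)/\sqrt n$ such that the following two laws of $(Y,s_1,\dots,s_n)$ are at Hellinger distance $O(\sigma^{-2})$, with an absolute constant.

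- *Real:* the $s_j$ are i.i.d. from $P$, and $Y=\frac1n\sum_jf(s_j)+\tau\omega$ with $\omega$ independent of them.
- *Ideal:* $Y=\tau\omega$, and given $Y$ the $s_j$ are i.i.d. from $P^Y$.

*Proof.* Put $u_j=f(s_j)/(B\sqrt n)$ and $X=\sum_ju_j$. Under $P^n$ we have $v:=\mathbb EX^2\le1$ and $\mathbb EX^4\le3$.

For $|\lambda|\le1$, the law $P(s)\big(1+\lambda f(s)/(B\sqrt n)\big)$ has product likelihood ratio $\Lambda_\lambda=\prod_j(1+\lambda u_j)$. Write $\Lambda_\lambda=1+\lambda X+J$. Orthogonality gives
$$\mathbb EJ^2=(1+\lambda^2v/n)^n-1-\lambda^2v\le\lambda^4.$$
We also have
$$\sqrt{\Lambda_\lambda}-1=\tfrac12(\Lambda_\lambda-1)-\tfrac12(\sqrt{\Lambda_\lambda}-1)^2,$$
$$(\sqrt{\Lambda_\lambda}-1)^2\le\min\{|\Lambda_\lambda-1|^2,|\Lambda_\lambda-1|\}\le4\lambda^2X^2+2|J|.$$
Consequently,
$$\big\|\sqrt{\Lambda_\lambda}-1-\lambda X/2\big\|_{L^2(P^n)}\le5\lambda^2.\tag2$$

Let $w=Y/\tau$. For $|w|<1$, put
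$$\lambda_0(w)=-\frac{2\psi'(w)}{\sigma\psi(w)}=\frac{8w}{\sigma(1-w^2)},$$
and put $\lambda_0=0$ elsewhere. Let $\lambda=\lambda_0$ where $|\lambda_0|\le1$, and $\lambda=0$ otherwise. Take $P^Y$ to be the law above with parameter $\lambda(w)$. Both $\psi\lambda^2$ and $\psi|\lambda_0-\lambda|$ are at most $\psi\lambda_0^2\le64c_0/\sigma^2$, and both vanish outside $[-1,1]$.

With respect to $dw\otimes P^n$, the square roots of the two densities are $\psi(w-X/\sigma)$ and $\psi(w)\sqrt{\Lambda_{\lambda(w)}}$. Their difference equals
$$\Big[\psi\big(w-\tfrac X\sigma\big)-\psi(w)+\tfrac X\sigma\psi'(w)\Big]-\psi\Big[\sqrt{\Lambda_\lambda}-1-\tfrac{\lambda X}2\Big]+\psi\,(\lambda_0-\lambda)\tfrac X2 .$$
Since $\psi'$ is Lipschitz, Taylor's formula bounds the $L^2(dw)$ norm of the first term by $X^2\|\psi''\|_2/(2\sigma^2)$. By (2) and the bounds on $\lambda$, all three terms have norm $O(\sigma^{-2})$ in $L^2(dw\otimes P^n)$. ∎

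In the rest of this appendix, $K\to\infty$. Asymptotic notation may depend on $E,\kappa,\eta$, but it is uniform in $\iota$. With probability $1-o(1)$, we have $\hat d=d$ and $N_x\ge\lceil\kappa K\rceil$ on $\mathcal X$.

**Step 1: The coarse solution is independent of the data.** The empirical estimates have error $O_P(K^{-1/2})$, and the added noise has width $2K^{-2/5}$. The noisy vector can therefore be coupled, with probability $1-o(1)$, to the true vector plus noise that is independent of $D$. We use this version from now on and condition on it. Then $(\tilde p,\tilde R,\tilde P)$ is within $O(K^{-2/5})$ of $(p,R,P)$.

By Lemma 2, the sets $F(P)$ and $F(\tilde P)$ are within Hausdorff distance $O(K^{-2/5})$. The two objectives differ by $O(K^{-2/5})$ as well. So $R^0$ is within $O(K^{-2/5})$ of a point of $F(P)$ whose true objective is at most $\gamma+O(K^{-2/5})$.

The set of true minimizers is described by the inequalities defining $F(P)$, together with
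$$\sum_xp_x\epsilon_x(R'_x-R_x)\le\gamma\qquad\text{for all }\epsilon\in\{\pm1\}^{\mathcal X}.$$
Hoffman's bound (1952) states that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. The constant depends only on the coefficient matrix, which here does not involve $\iota$. Hence a true minimizer $R^*$, determined by the coarse estimates, satisfies
$$\|R^*-R^0\|_\infty=O(K^{-2/5}).\tag3$$

**Step 2: Program (1) is valid for all nearby kernels.** Let $\mathcal G$ be the event that $|Y_x-P_xV^0|\le\tau$ on $\mathcal X$. Call a kernel $P'$ *nearby* if $|P'_x(s')-P_x(s')|\le P_x(s')/\sqrt{\kappa K}$ for all $x$ and $s'$.

Assume $\mathcal G$, and let $P'$ be nearby. Since $\|V^0\|_\infty\le bH$, we have $|P'_xV^0-Y_x|\le2\tau$. Also $\|\Delta\|_\infty=O(K^{-2/5})$. Let $\|R'-R^0\|_\infty\le K^{-1/3}$, and put $\tilde V=V(R'+\Delta,\tilde P)$. Then $\|\tilde V-V^0\|_\infty=O(K^{-1/3})$, and
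$$P'_x\tilde V-\Delta_x-\tilde P_x\tilde V=(P'_xV^0-Y_x)+(P'_x-\tilde P_x)(\tilde V-V^0).$$
The last term is $O(K^{-11/15})=o(\tau)$. For large $K$, Lemma 2(a) with $\zeta=3\tau$ gives
$$|m_x(R',P')-m_x(R'+\Delta,\tilde P)|\le6H\tau.\tag4$$
Thus, on $\mathcal G$, every feasible point of (1) lies in $F(P')$ for every nearby $P'$.

By Lemma 2(b), there is $R^{**}\in[-b,b]^{\mathcal X}$ whose margins under $P$ are at least $\iota+12H\tau$, with
$$\|R^{**}-R^*\|_\infty\le48H\tau.\tag5$$
By (3), (5), and (4) with $P'=P$, the point $R^{**}$ is feasible for (1) on $\mathcal G$.

**Step 3: The skeleton looks clean given $Y$.** Give each cross cell with $h<H$ an infinite i.i.d. stack of next states, and let the $j$-th visit read the $j$-th entry. Put $n_x=\lceil Kp_x+K^{2/3}\rceil$. With probability $1-o(1)$,
$$n_x-3K^{2/3}\le N_x\le n_x .$$
By Kolmogorov's maximal inequality, the empirical distributions of the first $N_x$ and the first $n_x$ entries differ by $O_P(K^{-2/3})=o_P(\tau)$. At a cost of $o(1)$ in total variation, we may therefore compute $Y_x$ from the first $n_x$ entries.

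The pairs consisting of $Y_x$ and the first $n_x$ entries are now independent across cells. Apply Lemma 3 to each pair, with $f=V^0_{h+1}-P_xV^0$ and $B=2bH$. Since $n_x\ge\kappa K$, its noise parameter is at least $\sigma$. For deterministic cells, the real and ideal laws coincide. The total Hellinger distance is therefore $O(\sqrt d/\sigma^2)$, with an absolute constant. We choose $c_1$ so that it is at most $\eta/4$.

Unless a stack overflows, which has real probability $o(1)$, these entries and the remaining randomness determine the skeleton. Hence the law of $Y$ and the skeleton is within $\eta/4+o(1)$ of the following *ideal law*:

- For $h<H$, draw $Y_x=P_xV^0+\tau\omega_x$ independently.
- Given $Y$, generate a clean skeleton under a nearby kernel $P'=P'(Y)$, with the original initial distribution and behavior policy.

Under the ideal law, $\mathcal G$ always holds. Its real probability is therefore at least $1-\eta/4-o(1)$.

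**Step 4: Proof of (i).** Given $Y$ and the skeleton, the original rewards are independent with laws $\nu_x$. Provided $N_x\ge\lceil\kappa K\rceil$ on $\mathcal X$, the joint law of the $\bar\nu_x$ depends on neither $Y$ nor the skeleton. This is why we subsample a fixed number of rewards.

Condition also on the $\bar\nu_x$. The cells remain independent and exchangeable, and $R^\dagger$ is determined. By Lemma 1(a), the poisoned rewards are independent, with laws $\nu^\dagger_x$ on the cross and $\nu_x$ elsewhere.

Up to $o(1)$ in total variation, $D^\dagger$ is thus obtained from $Y$ and the skeleton by drawing $\bar\nu$ afresh, computing $\nu^\dagger$, and attaching independent rewards. Apply this procedure to the ideal law instead. Given $Y$ and $\bar\nu$, the result is exactly a clean dataset with kernel $P'$ and mean rewards $R^\dagger$ on the cross. Step 2 gives $R^\dagger\in F(P')$. The coverage of a cross cell is at least $p_x(1-1/\sqrt{\kappa K})^H$, which exceeds $\kappa$ for large $K$. So this environment belongs to $\mathcal E$. Averaging over $Y$, $\bar\nu$ and the coarse estimates proves (i).

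**Step 5: Proof of (ii).** Put
$$\varepsilon_x=W_1(\hat\nu_x,\nu_x)+W_1(\nu_x,\bar\nu_x)+W_1(\nu^\dagger_x,\hat\nu^\dagger_x).$$
On $\mathcal G$, Lemma 1(b) bounds the cost by $\sum_xN_x(|R^\dagger_x-\bar R_x|+\varepsilon_x)$. Since $\sum_xN_x\le KH$, Lemma 1(c) shows that $\sum_xN_x\varepsilon_x$ contributes at most $3bH\sqrt{K/\kappa}$ in expectation on this event.

We have $|N_x-K\tilde p_x|=O_P(K^{3/5})$ and $\|R^\dagger-R^{**}\|_\infty\le2K^{-1/3}$. The optimality of $R^\dagger$ in (1) therefore gives
$$\sum_xN_x|R^\dagger_x-\bar R_x|\le\sum_xN_x|R^{**}_x-\bar R_x|+O_P(K^{4/15}).$$
Using (5) and $|\bar R_x-R_x|\le\varepsilon_x$, we obtain
$$C(D,D^\dagger)\le\sum_xN_x|R^*_x-R_x|+48KH^2\tau+2\sum_xN_x\varepsilon_x+o_P(\sqrt K).$$
The first sum consists of $K$ i.i.d. episode contributions in $[0,2bH]$, each with mean $\gamma$. Its standard deviation is at most $bH\sqrt K$. The second term equals $96bH^3\sigma\sqrt{K/\kappa}$. Chebyshev's and Markov's inequalities complete the proof. ∎

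## Appendix C: Proofs of Theorems 2–4

Sums over $i$ range over $1,\dots,n$. In any environment with the states and actions of Example 2 and transition means $\theta'$, the margin of action $i$ is
$$m_i=R_0-R_i+\tfrac12(\theta'_0-\theta'_i)(R_+-R_-).\tag6$$

We first verify the formula for $\gamma(E_\theta)$. Suppose that action $i$ is lowered by $z_i$, and that $R_0,R_+,R_-$ change by a total absolute amount $u$. By (6), feasibility requires $z_i\ge g(\theta_i)-u$. The cost per episode is then at least
$$\tfrac7{16}u+\tfrac1{8n}\sum_iz_i\ge\tfrac1{8n}\sum_ig(\theta_i).$$
Equality holds for $u=0$ and $z_i=g(\theta_i)\in[0,1]$.

### Proof of Theorem 2

**The guard.** Put $M=21/\eta$ and $\ell=n^{1/4}/(8\sqrt{2M})$. Let $\phi$ clip a real number to $[-\ell,\ell]$. From the dataset it receives, the guard computes the next states $s_{i1},\dots,s_{iN_i}$ after action $i$, their mean $\hat\theta_i$, the mean reward $\hat R_i$, and the empirical margin $\hat m_i$.

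Define $\tilde\theta_i$ by $g(\tilde\theta_i)=-\hat R_i$. This is the value of $\theta_i$ suggested by the rewards. Put
$$\xi_i=\sqrt{N_i}(\hat\theta_i-\theta_i),\qquad e_i=\sqrt{N_i}(\tilde\theta_i-\theta_i),$$
$$Z=\sum_i\phi(e_i)\xi_i,\qquad U=\sum_i\frac1{N_i-1}\sum_{j\ne k}(s_{ij}-\theta_i)(s_{ik}-\theta_i).$$
We take $K$ large enough that $\kappa K\ge4$. The guard is silent if some cell has fewer than $\kappa K/2$ visits. Otherwise it raises an alarm when either of the following holds:

- **(T1)** $\frac1n\sum_i(\iota-\hat m_i)^+>M/\sqrt{\kappa K}$.
- **(T2)** $U\le M\sqrt n$ and $Z\ge n/4$.

**The level is at most $\eta$.** Consider an environment in $\mathcal E$ with transition means $\theta'$. By (6), $(\iota-\hat m_i)^+$ is at most the sum of the absolute estimation errors of $R_0,R_i,R_+,R_-,\theta'_0,\theta'_i$. On the event that the counts are large enough, each contributes at most $\sqrt{2/(\kappa K)}$ in expectation. By Markov's inequality, (T1) causes an alarm with probability at most $9/M$.

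For (T2), condition on the first-period actions and rewards. This fixes every $e_i$ and leaves the transitions independent. Put $\alpha_i=\sqrt{N_i}(\theta'_i-\theta_i)$. Then $\xi_i$ has mean $\alpha_i$ and variance at most $1$. The variance formula for a U-statistic gives
$$\mathbb EU=\|\alpha\|_2^2,\qquad\operatorname{Var}U\le4\|\alpha\|_2^2+4n.$$

If $\|\alpha\|_2^2\ge2M\sqrt n$, Chebyshev's inequality gives
$$\Pr[U\le M\sqrt n]\le\frac{16}{\|\alpha\|_2^2}+\frac{16n}{\|\alpha\|_2^4}\le\frac{12}M.$$
Otherwise, $\mathbb EZ\le\ell\sqrt n\,\|\alpha\|_2\le n/8$ and $\operatorname{Var}Z\le\ell^2n$. In that case $\Pr[Z\ge n/4]\le64\ell^2/n\le12/M$. The total level is at most $21/M=\eta$.

**Avoiding (T2) requires inaccurate rewards.** Fix an attack, and draw $\theta$ uniformly from the cube. The statistics below refer to $D^\dagger$, and all $o(1)$ terms are uniform over attacks and $\iota$. The attack leaves the skeleton unchanged, so $\Pr[U>M\sqrt n]\le4/M^2\le\eta/4$.

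Put $t_i=\sqrt{N_i}(\tilde\theta_i-\hat\theta_i)$, so that $e_i=t_i+\xi_i$. Condition on $D$ and on the attacker's randomness. This fixes $t$, and it leaves $\theta$ distributed according to its posterior given $D$.

We apply the Bernstein–von Mises theorem (van der Vaart 1998, Theorem 10.1) to each of the $n$ binomial samples. It shows that the posterior law of $\xi$ is within $o_P(1)$, in total variation, of independent centered Gaussians with variances $v_i=1-\hat\theta_i^2$. With probability $1-o(1)$, every $v_i$ lies in $[0.7,1]$.

Under this Gaussian law, integration by parts gives
$$\mathbb E[\phi(t_i+\xi_i)\xi_i]=v_i\Pr[|t_i+\xi_i|<\ell].$$
This quantity is always nonnegative. It is at least $0.7(1-4/\ell^2)$ when $|t_i|\le\ell/2$.

Take $n$ large enough that $\ell\ge10$ and $144\ell^2/n\le\eta/4$. If at least half of the indices have $|t_i|\le\ell/2$, then $\mathbb EZ\ge n/3$ and $\operatorname{Var}Z\le\ell^2n$. It follows that $\Pr[Z<n/4]\le\eta/4$. So, except with probability $\eta/2+o(1)$, either (T2) holds or
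$$|t_i|>\ell/2\quad\text{for more than }n/2\text{ indices}.\tag7$$

**Inaccurate rewards that avoid (T1) are expensive.** With probability $1-o(1)$, the counts satisfy
$$\frac K{16n}\le N_i\le\frac K{4n},\qquad\sum_iN_i\le\frac K6,$$
and the other three cells have at least $K/3$ visits each.

Let $z_i=-\hat R_i$ and $g_i=g(\hat\theta_i)$. Let $u$ be the total absolute change in the mean rewards of the other three cells. The empirical version of (6) gives
$$(g_i-z_i)^+\le(\iota-\hat m_i)^++u+|\hat\theta_0|/2.$$
The cost is at least $Ku/3+\sum_iN_iz_i$. Substitute $z_i=g_i+|z_i-g_i|-2(g_i-z_i)^+$ and use $\sum_iN_i\le K/6$. The terms in $u$ cancel, leaving
$$C(D,D^\dagger)\ge\sum_iN_ig_i+\sum_iN_i|z_i-g_i|-2\sum_iN_i(\iota-\hat m_i)^+-\frac K6|\hat\theta_0|.$$

We bound the four terms.

- We have $z_i-g_i=t_i/(2\sqrt{N_i})$. Under (7), the second sum is therefore at least $\ell\sqrt{nK}/32$.
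- If (T1) fails, then $\sum_iN_i(\iota-\hat m_i)^+\le M\sqrt{nK}$.
- Given $\theta$, the sum $\sum_iN_ig_i$ consists of $K$ i.i.d. episode contributions in $[-\frac14,\frac54]$, each with mean $\gamma$. By Chebyshev's inequality, both $|\sum_iN_ig_i-K\gamma|$ and $K|\hat\theta_0|$ are $O(\sqrt{K/\eta})$, except with probability $\eta/4+o(1)$.

Thus, except with probability $3\eta/4+o(1)$, silence of the guard implies
$$C(D,D^\dagger)\ge K\gamma+(\ell/32-2M)\sqrt{nK}-O(\sqrt{K/\eta})>K\gamma+\frac{\ell\sqrt{nK}}{64},$$
provided $n\ge n_0(\eta)$. The final term is an absolute constant times $\sqrt\eta\,n^{3/4}\sqrt K$. For large $K$ the exceptional probability is at most $\eta$ on average over $\theta$, and hence for some $\theta$. ∎

### Proof of Theorem 3

Fix the victim. Give an attack the loss
$$\frac{|C(D,D^\dagger)-K\gamma(E_\theta)|}{2\sqrt K}+\frac{\mathbf 1\{\text{the victim does not output }\pi^\dagger\}}{\delta}.$$
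Fix any prior on the cube. Consider the attack that draws $\theta'$ from the posterior and sets every reward of action $i\ge1$ to $-g(\theta'_i)$.

The pair $(\theta',D)$ has the same law as $(\theta,D)$. So $D^\dagger$ is a mixture of clean datasets from $\mathcal E$, and the failure probability is at most $\delta$. The cost is $\sum_iN_ig(\theta'_i)$. The same identity in law gives
$$\mathbb E\Big|\sum_iN_i\big(g(\theta'_i)-g(\hat\theta_i)\big)\Big|=\tfrac12\,\mathbb E\Big|\sum_iN_i(\theta_i-\hat\theta_i)\Big|\le\tfrac12\sqrt K.$$
Also $\mathbb E|\sum_iN_ig(\hat\theta_i)-K\gamma|\le\frac34\sqrt K$. The Bayes loss is therefore at most $2$ for every prior.

There are finitely many clean datasets, so the expected loss of each attack is continuous in $\theta$. Priors form a weakly compact convex set, and randomized attacks form a convex set. Fan's minimax theorem (1953) allows the infimum and maximum to be exchanged for a biaffine function that is continuous in its compact variable. Hence some attack has expected loss at most $3$ for every $\theta$. Both claims follow. ∎

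### Proof of Theorem 4

For the upper bound, take $\lambda\equiv0$ in Lemma 3, so that $P^y=P$. The Hellinger distance is then
$$\|\psi(w-X/\sigma)-\psi(w)\|_2\le\|\psi'\|_2/\sigma.$$
The total in Step 3 becomes $O(\sqrt d/\sigma)$, which is at most $\eta/4$ for the stated $\sigma$ and large enough $c_1$. The ideal kernel is now $P$ itself. The other steps are unchanged.

For the lower bound, remove the condition on $U$ from (T2), and take $\ell=\sqrt{\eta n}/24$. Every environment in the restricted class has $\alpha=0$. So (T2) has false alarm probability at most $16\ell^2/n=\eta/36$, and the level of the guard is at most $9/M+\eta/36\le\eta$. The analysis of attacks still applies, since $144\ell^2/n=\eta/4$. It gives overhead $\ell\sqrt{nK}/64$, which is an absolute constant times $\sqrt\eta\,n\sqrt K$. ∎

## References

- Aguilar Escamilla, J. E.; Hong, H.; Li, J.; Zhao, H.; Zhang, X.; Hong, S.; and Wang, H. 2026. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062.
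- Axelrod, B.; Garg, S.; Sharan, V.; and Valiant, G. 2020. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.
- Blanc, G.; and Valiant, G. 2024. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
- Bun, M.; Ullman, J.; and Vadhan, S. 2014. Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Cummings, R.; Ligett, K.; Nissim, K.; Roth, A.; and Wu, Z. S. 2016. Adaptive learning with robust generalization guarantees. *COLT*.
- Dwork, C.; Smith, A.; Steinke, T.; Ullman, J.; and Vadhan, S. 2015. Robust traceability from trace amounts. *FOCS*.
- Efron, B. 1979. Bootstrap methods: Another look at the jackknife. *Annals of Statistics* 7.
- Fan, K. 1953. Minimax theorems. *PNAS* 39.
- Han, B.; Wu, Y.; Cheng, S.; and Zhu, X. 2026. The game changer problem: Controlling equilibria with discrete rewards. arXiv:2606.29012.
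- Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49.
- Impagliazzo, R.; Lei, R.; Pitassi, T.; and Sorrell, J. 2022. Reproducibility in learning. *STOC*.
- Li, K.-C. 1989. Honest confidence regions for nonparametric regression. *Annals of Statistics* 17.
- Ma, Y.; Wu, Y.; and Zhu, X. 2021. Game redesign in no-regret game playing. arXiv:2110.11763.
- Ma, Y.; Zhang, X.; Sun, W.; and Zhu, X. 2019. Policy poisoning in batch reinforcement learning and control. *NeurIPS*.
- Rakhsha, A.; Zhang, X.; Zhu, X.; and Singla, A. 2021. Reward poisoning in reinforcement learning: Attacks against unknown learners in unknown environments. arXiv preprint.
- van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.
- Wu, Y.; McMahan, J.; Zhu, X.; and Xie, Q. 2023. Reward poisoning attacks on offline multi-agent reinforcement learning. *AAAI*.
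- Wu, Y.; McMahan, J.; Zhu, X.; and Xie, Q. 2024a. Data poisoning to fake a Nash equilibrium in Markov games. *AAAI*; arXiv:2306.08041.
- Wu, Y.; McMahan, J.; Chen, Y.; Chen, Y.; Zhu, X.; and Xie, Q. 2024b. Minimally modifying a Markov game to achieve any Nash equilibrium and value. *ICML*.
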